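\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Hidden Convexity and Globally Optimal Proximal ADMM\\ for Nonconvex Variational Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that 4D variational data assimilation (4DVar) for fluid models has a hidden convex structure, which lets a proximal multiblock ADMM find the global minimizer from every initial point. We consider implicit Euler schemes with an energy-conserving quadratic nonlinearity, and observations that satisfy a synchronization inequality. Examples are the Lorenz system and Galerkin approximations of Burgers' equation and of the two-dimensional Navier--Stokes equations. For the latter, finitely many velocity observations taken at any fixed time interval suffice. We add the energy balance to the cost, which leaves the problem unchanged, and prove that the Lagrangian dual is then an exact semidefinite program whenever the noise is below a threshold. For weak-constraint 4DVar the threshold is independent of the window length, the mesh and the time step, and no hyperbolicity is required. The proximal ADMM, in Gauss--Seidel or parallel form, then converges to the unique global minimizer at a linear rate independent of the window length and the mesh. For strong-constraint 4DVar the threshold depends on a shadowing constant of the true trajectory. We show that this problem is NP-hard even with full observations and with noise tending to zero.
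\end{abstract}

\section{Introduction}
Estimating the state of a fluid from incomplete and noisy measurements is a basic task in weather and ocean forecasting. The variational approach, 4DVar~\cite{LT}, poses it as the dynamics-constrained problem
\begin{subequations}\label{eq:cont}
\begin{align}
\min_{u,w}\ & \frac12|u(0)-y_0|^2+\frac12\sum_j|H_ju(t_j)-y_j|^2+\frac12\int_0^T|w|^2\,\mathrm{d}t,\\
\mathrm{s.\,t.}\ & \dot u+Au+B(u,u)=g+\eps w .
\end{align}
\end{subequations}
Here $y_0$ is a background estimate, $y_j$ are the observations, $A$ is linear, $B$ is symmetric and bilinear, and $\eps w$ is the model error. The case $\eps=0$ is called strong-constraint 4DVar, and the case $\eps>0$ weak-constraint 4DVar~\cite{Tre}. We discretize in space to dimension $d$, and in time by the implicit Euler scheme with step $h=T/n$. With $x_0=u_0\in\R^d$, $x_i=(u_i,w_i)\in\R^{2d}$ and
\[
\phi(x_i)=u_i+h\big(Au_i+B(u_i,u_i)-g-\eps w_i\big),
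\]
the problem becomes
\begin{subequations}\label{eq:P}
\begin{align}
\min_x\ & f(x):=\sum_{i=0}^nf_i(x_i),\\
\mathrm{s.\,t.}\ & c_i(x):=\phi(x_i)-u_{i-1}=0,\quad i=1,\dots,n,
\end{align}
\end{subequations}
where $f_0=\frac12|u_0-y_0|^2$ and $f_i=\frac12|H_iu_i-y_i|^2+\frac h2|w_i|^2$. The matrices $H_i$ include the observation weights, and $H_i=0$, $y_i=0$ at steps without observations.

Problem~\eqref{eq:P} is nonconvex. For chaotic models its local minimizers multiply as the window grows~\cite{PVT}, and the result of a gradient method depends on its starting point. Li and Shi~\cite{LS} and Li and Yuan~\cite{LY} found numerically that the alternating direction method of multipliers (ADMM) can recover the true trajectory when adjoint methods do not. The theory in~\cite{LY} does not explain this, since it yields KKT points and needs large penalties. Indeed, the authors note that large penalties trap the method near its initial point.

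We show that global optimality can be guaranteed. The reason is that the nonlinearity of a fluid conserves energy. Let $W_i$ be symmetric matrices with $\inner{W_iv,B(v,v)}=0$ for all $v$, and let $\theta>0$; both are specified in Section~\ref{sec:pre}. The energy balance $\inner{W_iu_i,c_i(x)}=0$ is a redundant constraint, and it is \emph{quadratic}, because its cubic term vanishes. Hence
\begin{equation}\label{eq:quadlag}
\cL(x,\mu)=f(x)+\sum_{i=1}^n\inner{\theta W_iu_i+\mu_i,\,c_i(x)}
\end{equation}
is quadratic in $x$ and affine in $\mu$, and equals $f$ on the feasible set. Write $\cL=x^TS(\mu)x+2s(\mu)^Tx+s_0(\mu)$. The dual problem $\max_\mu\inf_x\cL(x,\mu)$ is the semidefinite program
\begin{equation}\label{eq:sdp}
\max_{\mu,\,t}\ t\qquad\mathrm{s.\,t.}\qquad
\begin{pmatrix}S(\mu)&s(\mu)\\ s(\mu)^T&s_0(\mu)-t\end{pmatrix}\succeq0,
\end{equation}
with $nd+1$ unknowns and a block tridiagonal $S(\mu)$. Our first theorem says that~\eqref{eq:sdp} solves~\eqref{eq:P} exactly.

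For ADMM we use a separable form of the same idea. Write $|v|_W^2=\inner{Wv,v}$ and set
\begin{equation}\label{eq:shift}
\tilde f_i(x_i)=f_i(x_i)+\frac\theta2|\phi(x_i)|_{W_i}^2-\frac\theta2|u_i|_{W_{i+1}}^2 ,
\end{equation}
omitting the first added term for $i=0$ and the second for $i=n$. The added terms cancel on the feasible set. The augmented Lagrangian is
\[
L_\rho(x,\lambda)=L(x,\lambda)+\frac\rho2|c(x)|^2,\qquad L(x,\lambda)=\sum_{i=0}^n\tilde f_i(x_i)+\inner{\lambda,c(x)},
\]
and the proximal ADMM is
\begin{equation}\label{eq:admm}
\begin{cases}
x_i^{k+1}\in\argmin\limits_{x_i}\Big\{L_\rho(x_{<i}^\circ,x_i,x_{>i}^\circ,\lambda^k)+\dfrac1{2\eta}|x_i-x_i^k|^2\Big\}, & i=0,\dots,n,\\[2mm]
\lambda^{k+1}=\lambda^k+\rho\,c(x^{k+1}).
\end{cases}
\end{equation}
Each $x_j^\circ$ may be either $x_j^k$ or, if already computed, $x_j^{k+1}$. Thus~\eqref{eq:admm} covers Gauss--Seidel sweeps in any order and the parallel Jacobi update. Apart from this freedom, it is the method of~\cite{LY} applied to the costs $\tilde f_i$. As there, the subproblems are solved exactly.

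\subsection{Related work}
\textbf{ADMM with nonconvex constraints.} Building on~\cite{XW,CHT}, Li and Yuan~\cite{LY} prove that all accumulation points of the proximal ADMM on a chain are KKT points. They require a nearly feasible start and penalties chosen recursively along the chain, and they leave the Jacobi version open. Other guarantees of stationarity are given in~\cite{SS,LYCM}. Our analysis concerns small penalties, where ADMM behaves like dual ascent. Its Lyapunov argument adapts the classical one for Uzawa's method~\cite{AHU}.

\textbf{Global minimizers of 4DVar.} Cox~\cite{Cox1,Cox2} gives conditions for uniqueness in one-dimensional parabolic models. Safeguarded Gauss--Newton methods converge to stationary points~\cite{CKLN}. The closest computational result is that of Paulin, Jasra, Crisan and Beskos~\cite{PJCB}. For partially observed quadratic models on a fixed window, with small noise or frequent observations, they show that Newton's method reaches the global minimizer from a specially constructed initial point. Long-window weak-constraint 4DVar was advocated in~\cite{FLK}. Estimates that are uniform in time are known for nudging and related filters~\cite{PC,HOT,AOT}. Our assumption on the observations is the inequality behind those estimates.

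\textbf{Hidden convexity.} Brenier~\cite{Bre} recovered smooth solutions of the Euler equations, for short times, from a concave maximization problem. Vorotnikov extended this to other equations and, with time-dependent weights, to long intervals~\cite{Vor1,Vor2}. Those works treat initial value problems without observations. Adding a telescoping term to the cost is Krotov's device~\cite{Kro}, and using the energy balance to make a quadratic form positive is the basis of the background method~\cite{DC}. Redundant constraints are used to tighten semidefinite relaxations in state estimation~\cite{DHAB}, and exactness for a fixed problem is known to persist under small perturbations, given suitable regularity~\cite{CAPT}. We need perturbation bounds that do not deteriorate with $n$, $d$ or $h$. We obtain them with exponential weights, in the spirit of decay-of-sensitivity estimates~\cite{SAZ}.

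\subsection{Contributions}
We prove that~\eqref{eq:P} has a unique global minimizer, given exactly by~\eqref{eq:sdp}, when the noise per unit time is at most $\delta_0\kappa^{-3/2}$ (Theorem~\ref{thm:exact}). Here $\kappa$ is a shadowing constant, and $\kappa\le1/\eps$ for every trajectory. For weak-constraint 4DVar the threshold is therefore uniform in the window, the mesh and the time step. We know of no earlier exact convex formulation with these properties.

Under the same hypothesis, the iteration~\eqref{eq:admm} converges linearly to the global minimizer from every $(x^0,\lambda^0)$ (Theorem~\ref{thm:admm}). Its parameters, and for $\eps>0$ its rate, do not depend on the window or the mesh. For noise of any size, it still recovers the true trajectory to within a constant multiple of the noise, in mean square.

We also prove that strong-constraint 4DVar in the same class is NP-hard, with full observations and vanishing noise (Theorem~\ref{thm:hard}). Thus, on long windows, the model error term separates a convex problem from an intractable one.

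Finally, we verify the assumptions for the Lorenz, Burgers and two-dimensional Navier--Stokes equations. In the last case the observations may be sparse in both space and time (Theorem~\ref{thm:nse}).

\subsection{Organization}
Section~\ref{sec:pre} states the assumptions and the basic convexity estimate. Section~\ref{sec:main} proves the main results and then discusses variants and limits. Section~\ref{sec:app} treats the three models, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. We assume $0<h\le1$ and $0\le\eps\le1$. A \emph{unit window} is a set of at most $\lceil1/h\rceil$ consecutive indices. Let $\cW$ be the space of symmetric matrices $W$ such that $\inner{Wv,B(v,v)}=0$ for all $v$. Differentiating this identity gives
\begin{equation}\label{eq:polar}
2\inner{Wv,B(u,v)}=-\inner{Wu,B(v,v)},\qquad W\in\cW .
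\end{equation}
Fix a feasible point $\bar x$, the \emph{true trajectory}. It is not known to the algorithms. Put $\bar A_i=A+2B(\bar u_i,\cdot)$. Throughout the paper, the next two assumptions hold with a constant $M\ge1$ and a Hilbert norm $\norm{\cdot}\ge|\cdot|$ on $\R^d$. For a PDE, $\norm\cdot$ is the $H^1$ norm.

\begin{assumption}\label{asm:1}
We have $I\in\cW$ and, for all $u,v$ and $i$,
\[
|B(u,v)|\le M\norm u\norm v,\qquad \inner{\bar A_iv,v}\ge M^{-1}\norm v^2-M|v|^2 .
\]
Moreover, $\sum_i|H_i|^2\le M$ over every unit window.
\end{assumption}

\begin{assumption}\label{asm:2}
There are $W_1,\dots,W_{n+1}\in\cW$ with $M^{-1}I\preceq W_i\preceq MI$ such that
\begin{equation}\label{eq:sync}
|v|_{W_{i+1}}^2+\frac hM\norm v^2\le|v|_{W_i}^2+2h\inner{W_iv,\bar A_iv}+M|H_iv|^2
\end{equation}
for all $v$ and $i=1,\dots,n$.
\end{assumption}

Inequality~\eqref{eq:sync} says that any growth of the error energy is visible in the observations. It allows chaos and does not involve hyperbolicity. In Section~\ref{sec:app} the $W_i$ are constructed from a bound on $|\bar u_i|$ alone. We set
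\[
\theta=\frac1{8M^3},\qquad m=\frac{\theta}{4M}.
\]
The letter $C$ denotes positive constants that depend only on $M$.

For an increment $z$ with blocks $z_0=v_0$ and $z_i=(v_i,\omega_i)$, put $G_0z_0=v_0$, $G_iz_i=(H_iv_i,\sqrt h\,\omega_i)$ and
\[
\norm{z_0}_0^2=|v_0|^2,\qquad \norm{z_i}_i^2=|G_iz_i|^2+h\norm{v_i}^2,\qquad \norm z_*^2=\sum_{i=0}^n\norm{z_i}_i^2 .
\]
With $\zeta_0=y_0-\bar u_0$ and $\zeta_i=(y_i-H_i\bar u_i,-\sqrt h\,\bar w_i)$, we have $f_i(x_i)=\frac12|G_i(x_i-\bar x_i)-\zeta_i|^2$. Let $J(x)$ be the Jacobian of $c$. It is onto for every $x$, because $J(x)z=r$ can be solved backward in $i$. For $\bar J=J(\bar x)$,
\[
(\bar Jz)_i=v_i-v_{i-1}+h\bar A_iv_i-h\eps\omega_i .
\]

\begin{defn}
The \emph{noise level} $\delta$ is the maximum of $(\sum_i|\zeta_i|^2)^{1/2}$ over unit windows. The \emph{shadowing constant} $\kappa$ is the least number $\kappa\ge1$ such that, for every $r$, there is $z$ with $\bar Jz=hr$ and $\norm z_*^2\le\kappa^2h|r|^2$.
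\end{defn}

So $\delta$ measures the background, observation and model errors per unit time, and $|\zeta|^2\le(T+2)\delta^2$. The constant $\kappa$ is always finite. If $\eps>0$, the choice $v=0$, $\omega=-r/\eps$ shows that
\begin{equation}\label{eq:kappa}
\kappa\le1/\eps .
\end{equation}

Both theorems rest on the quadratic forms $q_0(z_0)=\frac12|v_0|^2-\frac\theta2|v_0|_{W_1}^2$ and, for $z_i=(v,\omega)$,
\[
q_i(z_i;\mu_i)=\frac12|G_iz_i|^2+\frac\theta2\big(|v|_{W_i}^2-|v|_{W_{i+1}}^2\big)+\theta h\inner{W_iv,Av-\eps\omega}+h\inner{\mu_i,B(v,v)} .
\]

\begin{prop}\label{prop:convex}
Let $\bar\mu_i=-\theta W_i\bar u_i$. If $\max_i|\mu_i-\bar\mu_i|\le m/(2M)$, then $q_i\ge m\norm{z_i}_i^2$ for $i=0,\dots,n$. Moreover, the quadratic part of $\cL(\cdot,\mu)$ is at least $m\norm z_*^2$.
\end{prop}
\begin{proof}
The case $i=0$ follows from $\theta M\le1/8$. For $i\ge1$, identity~\eqref{eq:polar} gives $\theta\inner{W_iv,Av}+\inner{\bar\mu_i,B(v,v)}=\theta\inner{W_iv,\bar A_iv}$. Using~\eqref{eq:sync} and $\theta M|v||\omega|\le\frac14|\omega|^2+\theta^2M^2|v|^2$, we get
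\[
q_i\ge\frac{1-\theta M}2|H_iv|^2+\frac h4|\omega|^2+h\Big(\frac\theta{2M}-\theta^2M^2-M|\mu_i-\bar\mu_i|\Big)\norm v^2 .
\]
The last bracket is at least $2m-\frac m2-\frac m2=m$. Finally, $2\inner{W_iv_i,v_i-v_{i-1}}=|v_i|_{W_i}^2-|v_{i-1}|_{W_i}^2+|v_i-v_{i-1}|_{W_i}^2$. Hence the quadratic part of $\cL(\cdot,\mu)$ equals
\[
\sum_{i=0}^nq_i+\frac\theta2|v_n|_{W_{n+1}}^2+\frac\theta2\sum_{i=1}^n|v_i-v_{i-1}|_{W_i}^2 .\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:main}
We first prove that the duality gap vanishes, and then deduce the convergence of ADMM. Variants and the hardness result follow in Section~\ref{sec:disc}.

\subsection{Main results}
Proposition~\ref{prop:convex} reduces exactness to finding a KKT point whose multiplier is close to $\bar\mu$ at \emph{every} step. The total noise grows with the window, so the estimate must be local in time. We deform the data: for $t\in[0,1]$, let $\cL^t$ be the function~\eqref{eq:quadlag} with $\zeta$ replaced by $t\zeta$ in the cost. Its quadratic part does not depend on $t$.

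\begin{lemma}\label{lem:apriori}
There are $b\in(0,m/(2M)]$ and $\delta_0>0$, depending only on $M$, with the following property. Let $\delta\le\delta_0\kappa^{-3/2}$, $t\in[0,1]$ and $\max_i|\mu_i-\bar\mu_i|\le b$. If $x$ is a feasible stationary point of $\cL^t(\cdot,\mu)$, then
\[
\max_i|u_i-\bar u_i|\le C\kappa^{1/2}\delta,\qquad \max_i|\mu_i-\bar\mu_i|\le b/2 .
\]
\end{lemma}
\begin{proof}
Write $z=x-\bar x$, with blocks $(e_i,\omega_i)$, and put
\[
\beta=\max_i|e_i|,\qquad p_i=\theta W_iu_i+\mu_i=\theta W_ie_i+(\mu_i-\bar\mu_i).
\]
Then $|p_i|\le1+\beta$. Feasibility and stationarity mean that
\begin{gather}
(\bar Jz)_i+hB(e_i,e_i)=0,\label{eq:feas}\\
\sum_{i=0}^n\inner{G_iz_i-t\zeta_i,G_iz_i'}+\sum_{i=1}^n\inner{p_i,(\bar Jz')_i+2hB(e_i,v_i')}=0\label{eq:stat}
\end{gather}
for every $z'$ with blocks $(v_i',\omega_i')$. Fix an index $l$ and define
\[
\sigma_i=\exp(-\gamma h|i-l|),\qquad\gamma=\frac{\gamma_0}{\kappa(1+\beta)},
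\]
where $\gamma_0\le1$ will be chosen small in terms of $M$. Consecutive values of $\sigma_i$, and of $\sqrt{\sigma_i}$, differ by a relative amount at most $2\gamma h$. Set
\[
U=\sum\sigma_i\norm{z_i}_i^2,\quad U_0=\sum\sigma_i|G_iz_i|^2,\quad P=h\sum\sigma_i|p_i|^2,\quad \Xi=\sum\sigma_i|\zeta_i|^2 .
\]
Summing over unit windows gives $\Xi\le C\delta^2/\gamma$.

\emph{Step 1: the state is controlled by the observations.}
By~\eqref{eq:feas}, $e_{i-1}=e_i+h(\bar A_ie_i+B(e_i,e_i)-\eps\omega_i)$. Since $W_i\in\cW$,
\[
|e_{i-1}|_{W_i}^2\ge|e_i|_{W_i}^2+2h\inner{W_ie_i,\bar A_ie_i-\eps\omega_i}.
\]
With~\eqref{eq:sync} and Young's inequality, this gives
\[
|e_i|_{W_{i+1}}^2+\frac h{2M}\norm{e_i}^2\le|e_{i-1}|_{W_i}^2+C|G_iz_i|^2 .
\]
Multiply by $\sigma_i$ and sum, once up to $l$ and once up to $n$. The variation of the weights contributes at most $2\gamma hM\sigma_i|e_i|^2$ at index $i$, which is absorbed if $\gamma_0\le1/(8M^2)$. Hence
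\begin{equation}\label{eq:s1}
|e_l|^2+U\le C_1U_0,
\end{equation}
with $C_1$ depending only on $M$.

\emph{Step 2: the observed error is controlled by the noise.}
Take $z_i'=\sigma_iz_i$ in~\eqref{eq:stat}. By~\eqref{eq:feas},
\[
(\bar Jz')_i+2hB(e_i,v_i')=\sigma_ihB(e_i,e_i)+(\sigma_i-\sigma_{i-1})e_{i-1}.
\]
Conservation of energy removes the cubic term:
\[
|\inner{p_i,B(e_i,e_i)}|=|\inner{\mu_i-\bar\mu_i,B(e_i,e_i)}|\le bM\norm{e_i}^2 .
\]
Therefore $U_0\le\sqrt{U_0\Xi}+bMU+C\gamma\sqrt{UP}$. Fix $b=\min\{m,1/C_1\}/(2M)$. Then~\eqref{eq:s1} yields
\begin{equation}\label{eq:s2}
|e_l|^2+U\le C(\Xi+\gamma^2P).
\end{equation}

\emph{Step 3: a mean-square bound for the adjoint variable.}
By the definition of $\kappa$, there is $z''$ with $(\bar Jz'')_i=h\sqrt{\sigma_i}\,p_i$ and $\norm{z''}_*\le\kappa\sqrt P$. Take $z_i'=\sqrt{\sigma_i}\,z_i''$ in~\eqref{eq:stat}. Then
\[
(\bar Jz')_i=h\sigma_ip_i+(\sqrt{\sigma_i}-\sqrt{\sigma_{i-1}})\,v_{i-1}'' ,
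\]
and the Cauchy--Schwarz inequality gives
\[
P\le\Big(\sqrt{U_0}+\sqrt\Xi+C\gamma\sqrt P+2M(1+\beta)\sqrt U\Big)\kappa\sqrt P .
\]
Since $\gamma\kappa\le\gamma_0$, for small $\gamma_0$ we obtain
\begin{equation}\label{eq:s3}
P\le C\kappa^2\big((1+\beta)^2U+\Xi\big).
\end{equation}
In particular $\gamma^2P\le C\gamma_0^2(U+\Xi)$. Fix $\gamma_0$ so small that this term can be absorbed in~\eqref{eq:s2}. Then
\[
|e_l|^2+U+\Xi\le C\Xi\le C\kappa(1+\beta)\delta^2 .
\]
Choose $l$ with $|e_l|=\beta$. As $\kappa\delta^2\le\delta_0^2$, a small $\delta_0$ forces $\beta\le C\kappa^{1/2}\delta\le M^{-2}$. Consequently, for every choice of $l$,
\begin{equation}\label{eq:s4}
U+\Xi\le C\kappa\delta^2,\qquad P\le C\kappa^3\delta^2 .
\end{equation}

\emph{Step 4: a pointwise bound.}
Put $p_j=0$ for $j>n$. In~\eqref{eq:stat}, take $v_i'=p_i$ for a single $i\ge1$ and all other entries zero. This gives
\[
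\inner{p_i-p_{i+1},p_i}+h\inner{\bar A_ip_i+2B(e_i,p_i),p_i}\le|H_i|\,|p_i|\,\big(|G_iz_i|+|\zeta_i|\big).
\]
By~\eqref{eq:polar} with $W=I$, we have $2|\inner{B(e_i,p_i),p_i}|\le M\beta\norm{p_i}^2\le M^{-1}\norm{p_i}^2$. Assumption~\ref{asm:1} now implies
\[
|p_i|^2\le|p_{i+1}|^2+2Mh|p_i|^2+2|H_i|\,|p_i|\,\big(|G_iz_i|+|\zeta_i|\big).
\]
Choose $l$ to maximize $|p_l|$. Sum this inequality from $l$ to $j-1$ (stopping at $n$), and average over $j=l+1,\dots,l+\lceil1/h\rceil$. On this range $\sigma_i\ge\exp(-2)$, and the sum of $|H_i|^2$ is at most $M$. Hence
\[
|p_l|^2\le CP+C|p_l|\sqrt{U+\Xi}.
\]
By~\eqref{eq:s4}, $\max_i|p_i|\le C\kappa^{3/2}\delta$. Thus $|\mu_i-\bar\mu_i|\le|p_i|+\theta M\beta\le C\delta_0$, which is at most $b/2$ for small $\delta_0$.
\end{proof}

The lemma keeps the multiplier away from the boundary of a box on which $\cL$ is convex. A degree argument then gives the first main result.

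\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{asm:1} and~\ref{asm:2} hold and that
\begin{equation}\label{eq:small}
\delta\le\delta_0\kappa^{-3/2}.
\end{equation}
For $\eps>0$ it suffices that $\delta\le\delta_0\eps^{3/2}$. Then problem~\eqref{eq:P} has a unique global minimizer $x^\star$, and $\max_i|u_i^\star-\bar u_i|\le C\kappa^{1/2}\delta$. The semidefinite program~\eqref{eq:sdp} has value $f(x^\star)$ and a unique optimal multiplier $\mu^\star$. This multiplier satisfies $\max_i|\mu_i^\star-\bar\mu_i|\le b$ and
\begin{equation}\label{eq:cert}
\cL(x,\mu^\star)\ge f(x^\star)+m\norm{x-x^\star}_*^2\qquad\text{for all }x .
\end{equation}
In particular, $S(\mu^\star)\succ0$ and $x^\star=-S(\mu^\star)^{-1}s(\mu^\star)$.
\end{theorem}
\begin{proof}
Let $\mathcal B=\{\mu:\max_i|\mu_i-\bar\mu_i|\le b\}$. By Proposition~\ref{prop:convex}, for $\mu\in\mathcal B$ the function $\cL^t(\cdot,\mu)$ has a unique minimizer $x(\mu,t)$, which is continuous in $(\mu,t)$. Put $F(\mu,t)=c(x(\mu,t))$. By Lemma~\ref{lem:apriori}, $F$ has no zero on $\partial\mathcal B\times[0,1]$.

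The function $\cL^0(\cdot,\bar\mu)$ and its gradient vanish at $\bar x$, so it is nonnegative. Also $\cL^0(x(\mu,0),\mu)\le\cL^0(\bar x,\mu)=0$. Subtracting gives $\inner{\mu-\bar\mu,F(\mu,0)}\le0$. Thus the linear homotopy from $-F(\cdot,0)$ to $\mu\mapsto\mu-\bar\mu$ has no zero on $\partial\mathcal B$. By homotopy invariance, $-F(\cdot,1)$ has Brouwer degree one on $\mathcal B$, and so it has a zero $\mu^\star$.

The point $x^\star=x(\mu^\star,1)$ is feasible, and~\eqref{eq:cert} follows from Proposition~\ref{prop:convex}. Since $\cL=f$ on the feasible set, $x^\star$ is the unique global minimizer and $\mu^\star$ is dual optimal with value $f(x^\star)$. The error bound comes from Lemma~\ref{lem:apriori}. If $\mu'$ is also dual optimal, then $x^\star$ minimizes $\cL(\cdot,\mu')$, so $J(x^\star)^T(\mu'-\mu^\star)=0$. As $J(x^\star)$ is onto, $\mu'=\mu^\star$. The statement for $\eps>0$ follows from~\eqref{eq:kappa}.
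\end{proof}

We turn to ADMM. The map $\phi$ is not globally Lipschitz, and its local Lipschitz constant grows under mesh refinement. Both difficulties disappear if we measure the distance from a feasible point $\hat x$ by
\[
D(x,\hat x)=\norm{x-\hat x}_*^2+\sum_{i=1}^n|r_i|^2,\qquad r_i=\phi(x_i)-\phi(\hat x_i)-(u_i-\hat u_i).
\]
From $|\phi(x_i)-\phi(\hat x_i)|^2\le2|u_i-\hat u_i|^2+2|r_i|^2$ we get
\begin{equation}\label{eq:Gamma}
\Gamma(x,\hat x):=|x-\hat x|^2+\sum_{i=1}^n|\phi(x_i)-\phi(\hat x_i)|^2\le\frac3hD(x,\hat x),\qquad|c(x)|^2\le2\Gamma(x,\hat x).
\end{equation}

\begin{lemma}\label{lem:growth}
The inequality
\begin{equation}\label{eq:growth}
L(x,\hat\lambda)\ge f(\hat x)+\frac m2D(x,\hat x)-\Delta\qquad\text{for all }x
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\hat x=\bar x$, $\hat\lambda_i=-\theta W_i\bar u_{i-1}$ and $\Delta=|\zeta|^2/(2m)$, for arbitrary data.
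\item[(b)] $\hat x=x^\star$, $\hat\lambda_i=\lambda_i^\star:=\mu_i^\star+\theta W_i(u_i^\star-u_{i-1}^\star)$ and $\Delta=0$, if~\eqref{eq:small} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\mu$ be $\bar\mu$ in case (a) and $\mu^\star$ in case (b). Put $\hat p_i=\hat\mu_i+\theta W_i\hat u_i$, so that $\hat\lambda_i=\hat p_i-\theta W_i\hat u_{i-1}$. Write $z=x-\hat x$, with blocks $(v_i,\omega_i)$. Completing squares and using $\phi(\hat x_i)=\hat u_{i-1}$, we find
\[
L(x,\hat\lambda)=f(x)+\inner{\hat p,c(x)}+\frac\theta2\sum_{i=1}^n\big(|v_i+r_i|_{W_i}^2-|v_{i-1}|_{W_i}^2\big).
\]
Here $r_i=h(Av_i+2B(\hat u_i,v_i)+B(v_i,v_i)-\eps\omega_i)$. By~\eqref{eq:polar},
\[
\inner{W_iv_i,r_i}=h\inner{W_iv_i,Av_i-\eps\omega_i}-h\inner{W_i\hat u_i,B(v_i,v_i)} .
\]
Expanding the quadratic function $f+\inner{\hat p,c}$ at $\hat x$ now gives the identity
\[
L(x,\hat\lambda)=f(\hat x)+\inner{\nabla f(\hat x)+J(\hat x)^T\hat p,\,z}+\sum_{i=0}^nq_i+\frac\theta2|v_n|_{W_{n+1}}^2+\frac\theta2\sum_{i=1}^n|r_i|_{W_i}^2 ,
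\]
where $q_i=q_i(z_i;\hat\mu_i)$. By Proposition~\ref{prop:convex}, the last three terms sum to at least $mD(x,\hat x)$. In case (b) the linear term vanishes. In case (a) we have $\hat p=0$, and the linear term is $-\sum\inner{\zeta_i,G_iz_i}\ge-\frac m2\norm z_*^2-|\zeta|^2/(2m)$.
\end{proof}

Case (a) and~\eqref{eq:Gamma} show that $L(\cdot,\lambda)$ is coercive for every $\lambda$. Hence all subproblems in~\eqref{eq:admm} have minimizers. We choose the parameters so that
\begin{equation}\label{eq:param}
0<\rho\le\frac{mh}{60},\qquad\eta\ge\frac{60}{mh}.
\end{equation}
For either case of Lemma~\ref{lem:growth}, write $D_k=D(x^k,\hat x)$ and $\Gamma_k=\Gamma(x^k,\hat x)$, and define the Lyapunov function
\[
E(k)=\frac1{2\rho}|\lambda^k-\hat\lambda|^2+\frac m4D_k .
\]

\begin{lemma}\label{lem:lyap}
Under~\eqref{eq:param}, we have $E(k+1)-E(k)\le-\frac m7(D_k+D_{k+1})+\Delta$ for all $k\ge0$.
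\end{lemma}
\begin{proof}
The function $L$ is separable, say $L(x,\lambda)=\sum_i\ell_i(x_i,\lambda)$. Compare $x_i^{k+1}$ with $\hat x_i$ in the $i$th subproblem, and drop the nonnegative penalty and proximal terms on the smaller side. Since $\hat x$ is feasible,
\[
\ell_i(x_i^{k+1},\lambda^k)\le\ell_i(\hat x_i,\lambda^k)+\frac\rho2|u_{i-1}^\circ-\hat u_{i-1}|^2+\frac\rho2|\phi(x_{i+1}^\circ)-\phi(\hat x_{i+1})|^2+\frac1{2\eta}|x_i^k-\hat x_i|^2,
\]
where terms with an index outside $\{0,\dots,n\}$ are omitted. Sum over $i$ and use~\eqref{eq:Gamma} and~\eqref{eq:param}:
\begin{equation}\label{eq:compare}
L(x^{k+1},\lambda^k)-f(\hat x)\le\frac\rho2(\Gamma_k+\Gamma_{k+1})+\frac{\Gamma_k}{2\eta}\le\frac m{20}(D_k+D_{k+1}).
\end{equation}
The multiplier update, together with~\eqref{eq:Gamma}, \eqref{eq:growth} and~\eqref{eq:compare}, gives
\begin{align*}
\frac{|\lambda^{k+1}-\hat\lambda|^2-|\lambda^k-\hat\lambda|^2}{2\rho}
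&=L(x^{k+1},\lambda^k)-L(x^{k+1},\hat\lambda)+\frac\rho2|c(x^{k+1})|^2\\
&\le\frac m{20}D_k-\frac{2m}5D_{k+1}+\Delta .
\end{align*}
Adding $\frac m4(D_{k+1}-D_k)$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:admm}
Suppose that Assumptions~\ref{asm:1} and~\ref{asm:2} and condition~\eqref{eq:param} hold. Let $(x^k,\lambda^k)$ be generated by~\eqref{eq:admm} from an arbitrary initial point.
\begin{enumerate}
\item[(a)] For arbitrary data, with $E$ as in case (a) of Lemma~\ref{lem:growth},
\[
\frac1k\sum_{j=0}^{k-1}\norm{x^j-\bar x}_*^2\le C(T+2)\delta^2+\frac{CE(0)}k .
\]
\item[(b)] If~\eqref{eq:small} holds, then $(x^k,\lambda^k)\to(x^\star,\lambda^\star)$. With $E$ as in case (b),
\[
\frac m4\norm{x^k-x^\star}_*^2\le E(k)\le(1-\chi)^kE(0)
\]
for some $\chi\in(0,1)$. If $\eps>0$, one can take $\chi=\rho h\eps^2/C$, independently of $n$, $d$ and the initial point.
\end{enumerate}
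\end{theorem}
\begin{proof}
Part (a) follows by summing Lemma~\ref{lem:lyap}. For part (b), suppose first that $\eps>0$. Stationarity of the $i$th subproblem with respect to $w_i$ reads
\[
w_i^{k+1}+\frac{w_i^{k+1}-w_i^k}{\eta h}=\eps\Big(\theta W_i\phi(x_i^{k+1})+\lambda_i^k+\rho\big(\phi(x_i^{k+1})-u_{i-1}^\circ\big)\Big).
\]
Since $x^\star$ minimizes $L(\cdot,\lambda^\star)$, we also have $w_i^\star=\eps(\theta W_i\phi(x_i^\star)+\lambda_i^\star)$. Subtracting, and using $\rho\le1$ and $\eta h\ge1$, we obtain
\[
\eps^2|\lambda^k-\lambda^\star|^2\le C(\Gamma_k+\Gamma_{k+1})\le\frac Ch(D_k+D_{k+1}).
\]
Thus $\rho h\eps^2E(k)\le C(D_k+D_{k+1})$, and Lemma~\ref{lem:lyap} gives $E(k+1)\le(1-\rho h\eps^2/C)E(k)$.

Now let $\eps=0$. The iterates are bounded, because $E(k)$ does not increase. Subtract $\nabla_xL(x^\star,\lambda^\star)=0$ from the stationarity conditions of all the subproblems. By smoothness on bounded sets,
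\[
|J(x^\star)^T(\lambda^k-\lambda^\star)|^2\le C'(D_k+D_{k+1}),
\]
where $C'$ may depend on the instance and the initial point. As $J(x^\star)^T$ is injective, the same argument gives a linear rate.
\end{proof}

\subsection{Generalization and discussion}\label{sec:disc}
\textbf{The unmodified algorithm.}
Assume~\eqref{eq:small} and~\eqref{eq:param}, and run~\eqref{eq:admm} with the original costs $f_i$, as in~\cite{LY}. If the iterates exist, are bounded and satisfy $c(x^k)\to0$, then $x^k\to x^\star$. Indeed, the proof of~\eqref{eq:compare} does not use the form of the costs, so
\[
f(x^{k+1})\le f(x^\star)+\tfrac m{20}(D_k+D_{k+1})+o(1).
\]
On the other hand,~\eqref{eq:growth} gives $f(x^{k+1})\ge f(x^\star)+\frac m2D_{k+1}-o(1)$. Hence $\limsup D_k=0$. So with a small penalty the unmodified method can converge only to the global minimizer. The energy terms are what guarantee that it converges.

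\textbf{Convex subproblems.}
Under a step size restriction, global minimization of a nonconvex block can be avoided. Assume~\eqref{eq:small} and~\eqref{eq:param}. Let $X\subset\R^{2d}$ be a closed ball containing $(u_0^\star,0)$ and all $x_i^\star$, $i\ge1$. Suppose that
\begin{equation}\label{eq:cfl}
\theta M|\phi(x)-u|+\rho|\phi(x)-u'|\le\frac m{4M}\qquad\text{for all }x=(u,w),\ (u',w')\in X .
\end{equation}
For a given model and ball, this holds when $h$ is small, regardless of $n$. Define the closed convex sets
\[
\Lambda_i=\{\lambda_i:\ q_i(z_i;\lambda_i)\ge\tfrac m2\norm{z_i}_i^2\text{ for all }z_i\},
\]
which do not involve $\bar x$. Keep the blocks in $X$, and project each $\lambda_i^k$, $k\ge0$, onto $\Lambda_i$. Changing $\lambda_i$ by $m/(4M)$ changes $q_i$ by at most $\frac m4\norm{z_i}_i^2$, so $\lambda_i^\star\in\Lambda_i$ by~\eqref{eq:cfl}. The projection therefore does not increase $|\lambda^k-\lambda^\star|$. Lemma~\ref{lem:lyap} still holds with $\hat x=x^\star$, and $x^k\to x^\star$. For $i\ge1$, differentiating twice and using~\eqref{eq:polar} shows that the Hessian of the $i$th subproblem in the direction $z_i$ is at least
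\[
2q_i\Big(z_i;\ \lambda_i^k+\theta W_i(\phi(x_i)-u_i)+\rho(\phi(x_i)-u_{i-1}^\circ)\Big)\ge\frac m2\norm{z_i}_i^2 .
\]
The subproblem for $i=0$ is a positive definite quadratic. Thus every subproblem is strongly convex.

\textbf{Hardness of the strong constraint.}
For $\eps=0$, the threshold~\eqref{eq:small} may shrink as the window grows. Unless $\mathrm P=\mathrm{NP}$, no efficient method has a threshold that depends on $M$ alone.

\begin{theorem}\label{thm:hard}
Consider instances of~\eqref{eq:P} with $\eps=0$, $h=1$ and $H_i=I$ that satisfy Assumptions~\ref{asm:1} and~\ref{asm:2} with $M=2$ and have noise level at most $n^{-4/3}$. It is NP-hard to approximate their optimal value within a factor $n^{1/3}$.
\end{theorem}
\begin{proof}
We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete~\cite{Lov}. For a hypergraph on $N$ vertices, consider the equations $s_j^2=1$ for each vertex and $s_is_j+s_js_l+s_ls_i=-1$ for each edge. Let $N'$ be their number. Divide them by $N'$ and write them as $Q(s)=a$, where $Q(s)_j=\inner{Q_js,s}$ and the $Q_j$ are symmetric with $|Q_j|\le1/N'$. Then $|a|\le1$ and $|s|^2\le N'^2|Q(s)|$. A proper coloring is a solution. If there is none, then the signs of any $s$ make some edge monochromatic, so $|Q(s)-a|\ge1/N'$ for all $s$.

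Take the state $u=(s,\alpha,\beta)\in\R^N\times\R^{N'}\times\R^{N'}$, the forcing $g=0$, and
\[
Au=(0,0,-\alpha),\qquad B(u,u)=\Big(\sum_j\alpha_jQ_js,\ -Q(s),\ 0\Big).
\]
Both assumptions hold with $\bar x=0$, $\norm\cdot=|\cdot|$, $W_i=I$ and $M=2$. The constraints are
\[
s_{i-1}=\Big(I+\sum_j\alpha_{i,j}Q_j\Big)s_i,\qquad\alpha_i-\alpha_{i-1}=Q(s_i),\qquad\beta_i-\beta_{i-1}=\alpha_i .
\]
They determine the trajectory from its final state, and they imply
\begin{equation}\label{eq:drift}
|s_i-s_n|\le\Big(\exp\sum_{j>i}|\alpha_j|-1\Big)|s_n| .
\end{equation}
Let $k=C_0N'^3$, with a large absolute integer $C_0$. Put $n=k^3$ and $\xi=k^{-4}$, and take the data $y_i=(0,0,\beta_i^0)$ with $\beta_i^0=\xi\,i(i+1)a/(2n^2)$. The instance has polynomial size and noise level at most $\xi=n^{-4/3}$.

Suppose that a proper coloring $\hat s\in\{\pm1\}^N$ exists. Take $s_n=\sqrt\xi\,\hat s/n$, $\alpha_n=\xi a/n$, $\beta_n=\beta_n^0$ and $w=0$. Backward induction using~\eqref{eq:drift} gives $|s_i|^2\le2N'\xi/n^2$, $|\alpha_i|\le3N'\xi/n$ and $|s_i-s_n|\le CN'\xi|s_n|$. Hence $|Q(s_i)-\xi a/n^2|\le CN'^2\xi^2/n^2$. Summing twice gives $|\beta_i-\beta_i^0|\le CN'^2\xi^2$. The cost is therefore at most
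\[
Cn\big(N'\xi/n^2+N'^2\xi^2/n^2+N'^4\xi^4\big)\le n\xi^2\cdot CN'/k^2 .
\]

Conversely, let a feasible point have cost $\vartheta n\xi^2$ with $\vartheta\le1$. Then $\sum_{i\ge1}|\alpha_i|\le2n\xi=2/k$, so~\eqref{eq:drift} gives $|Q(s_i)-Q(s_n)|\le C|s_n|^2/k$. The sequence $d_i=\beta_i-\beta_i^0$ satisfies
\[
d_{i+1}-2d_i+d_{i-1}=Q(s_{i+1})-\xi a/n^2,\qquad\sum_i|d_i|^2\le2\vartheta n\xi^2 .
\]
Let $j=\lfloor n/3\rfloor$. By averaging, $|d_{i+2j}-2d_{i+j}+d_i|\le C\sqrt\vartheta\,\xi$ for some $0\le i<j$. The vector on the left is a sum of $j^2$ second differences of $d$. With $s=ns_n/\sqrt\xi$, it follows that
\[
|Q(s)-a|\le C\big(\sqrt\vartheta+|s|^2/k\big).
\]
Since $|s|^2\le N'^2(|Q(s)-a|+1)$, for large $C_0$ this gives $|Q(s)-a|\le C\sqrt\vartheta+1/(2N')$. If there is no proper coloring, then $\vartheta\ge1/(CN'^2)$.

The bounds in the two cases differ by a factor at least $k^2/(CN'^3)$. For large $C_0$ this exceeds $k=n^{1/3}$.
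\end{proof}

For any fixed $\eps>0$, the same models and data satisfy~\eqref{eq:small} once $n$ is large. Their weak-constraint versions are then solved exactly by~\eqref{eq:sdp}.

\section{Applications}\label{sec:app}
We now verify the assumptions with $M$ independent of $n$, $d$ and $h$. In each model we assume only that $|\bar u_i|\le R$. The following proposition constructs the $W_i$. Its second part uses a second conserved quantity to bridge the gaps between observations.

\begin{prop}\label{prop:verify}
Let $I\in\cW$ and $|B(u,v)|\le M_0\norm u\norm v$. Let $a>0$ and $\Lambda\ge1$, and let $O$ be a linear observation operator with $|O|\le1$. In each of the following cases, Assumptions~\ref{asm:1} and~\ref{asm:2} hold with $M$ depending only on $M_0$, $a$, $\Lambda$ and, in case (ii), $\tau_0$.
\begin{enumerate}
\item[(i)] $H_i=\sqrt h\,O$ for all $i$, and $\inner{\bar A_iv,v}\ge a\norm v^2-\Lambda|Ov|^2$.
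\item[(ii)] $H_i=\sqrt\tau\,O$ when $N$ divides $i$ and $H_i=0$ otherwise, where $\tau=Nh\le\tau_0$ and $h\le1/(8\Lambda)$. There is $K\in\cW$ with $0\preceq K\preceq I$ such that
\[
\inner{\bar A_iv,v}\ge a\norm v^2-\Lambda|v|_K^2,\qquad\inner{K\bar A_iv,v}\ge-\Lambda|v|_K^2,\qquad|v|_K^2\le|Ov|^2+\ell^2|v|^2,
\]
where $\ell^2\le a/C_0$ and $C_0=8\Lambda(1+a\tau_0)\exp(8\Lambda\tau_0)$.
\end{enumerate}
\end{prop}
\begin{proof}
In both cases, the sum of $|H_i|^2$ over a unit window is at most $2$ or $2+\tau_0$, respectively, and Assumption~\ref{asm:1} follows. In case (i), take $W_i=I$. In case (ii), define for $s=1,\dots,N+1$
\[
\alpha_s=1+a(s-1)h,\qquad\vartheta_s=(1+a\tau)(1-4\Lambda h)^{s-1-N},\qquad V_s=\alpha_sI+\vartheta_sK .
\]
Then $1\le\alpha_s\le\vartheta_s\le(1+a\tau_0)\exp(8\Lambda\tau_0)$. Let $W_i=V_s$, where $s\in\{1,\dots,N\}$ and $s\equiv i\pmod N$. The first two hypotheses give
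\begin{align*}
|v|_{V_s}^2+2h\inner{V_sv,\bar A_iv}&\ge\alpha_s|v|^2+2ah\norm v^2+(1-4\Lambda h)\vartheta_s|v|_K^2\\
&\ge|v|_{V_{s+1}}^2+ah\norm v^2 .
\end{align*}
For $s<N$ this is~\eqref{eq:sync}. For $s=N$ we have $W_{i+1}=V_1$, and the third hypothesis gives
\[
|v|_{V_1}^2-|v|_{V_{N+1}}^2\le-a\tau|v|^2+C_0\tau|v|_K^2\le C_0|H_iv|^2 .\qedhere
\]
\end{proof}

\subsection{4DVar of the Lorenz system}
With the classical parameters, the Lorenz system has $g=0$ and
\[
Av=\big(10(v_1-v_2),\ v_2-28v_1,\ \tfrac83v_3\big),\qquad B(v,v)=(0,\ v_1v_3,\ -v_1v_2).
\]
Clearly $I\in\cW$. Take $\norm\cdot=|\cdot|$. By~\eqref{eq:polar},
\[
\inner{\bar A_iv,v}=10v_1^2+v_2^2+\tfrac83v_3^2+(\bar u_{i,3}-38)v_1v_2-\bar u_{i,2}v_1v_3\ge\tfrac12|v|^2-(R+38)^2v_1^2 .
\]
Case (i) therefore applies when only the first coordinate is observed, at every step. Case (ii) applies with $K=O=I$ and $\ell=0$ when the full state is observed at any fixed interval. This is the observation pattern of the experiment in~\cite{LY}.

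The energy term is essential. If $\theta=0$ and only the first coordinate is observed, then the quadratic part of $\cL$ is indefinite unless $\mu_{i,2}=\mu_{i,3}=0$ for all $i$. The ordinary dual problem thus discards two of the three equations.

\subsection{Implicit schemes of Burgers' equation}
Consider $u_t+uu_x=\nu u_{xx}+g$ on $(0,\pi)$ with Dirichlet conditions, projected onto the first $d$ sine modes. Let $|v|$ be the $L^2$ norm and $\norm v=|v_x|$. Then $I\in\cW$. Agmon's inequality $|v|_\infty\le c|v|^{1/2}\norm v^{1/2}$, with $c$ absolute~\cite{Tem}, gives a bound $M_0$ independent of $d$. It also gives
\[
\inner{\bar A_iv,v}\ge\nu\norm v^2-cR|v|^{1/2}\norm v^{3/2}\ge\frac\nu2\norm v^2-\Lambda|v|^2,\qquad\Lambda=\Lambda(\nu,R).
\]
Let $O$ be the orthogonal projection onto the modes up to $1/\ell$, or onto piecewise constants on cells of length at most $\pi\ell$. Then $|v|^2\le|Ov|^2+\ell^2\norm v^2$. Case (i) applies as soon as $\Lambda\ell^2\le\nu/4$.

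The results also cover ADMM as a solver for the implicit scheme itself, a use proposed in~\cite{LY}. Take $H_i=0$, $\eps=0$, $\bar w=0$ and $y_0=\bar u_0$, so that $\delta=0$. For $h\le1/(4\Lambda)$, the matrices $W_i=(1-2\Lambda h)^{i-1}I$ satisfy Assumption~\ref{asm:2}, now with $M$ depending on $T$. By Theorem~\ref{thm:admm}, the parallel-in-time iteration converges to the solution of the scheme from every initial guess.

\subsection{4DVar of the two-dimensional Navier--Stokes equations}
Consider the vorticity equation with viscosity $\nu$ on the $2\pi$-periodic torus, with zero mean, projected onto finitely many Fourier modes by an orthogonal projection $\Pi$. Write $\mathbf v$ for the divergence-free velocity with vorticity $v$. Let $|v|$ be the $L^2$ norm and $\norm v=|\nabla v|$. Then $A=-\nu\Delta$ and $B(v,v)=\Pi(\mathbf v\cdot\nabla v)$.

Let $O$ record either the Fourier modes of the velocity with wavenumber at most $1/\ell$, or its orthogonal projection onto piecewise constants on squares of side at most $\pi\ell$. Observations are taken every $\tau$ time units, with weight $\sqrt\tau$.

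\begin{theorem}\label{thm:nse}
For all $\nu,R,\tau_0>0$ there are $\ell_0,h_0,\delta_1>0$ with the following property. Let $\ell\le\ell_0$, $h\le h_0$, $\tau=Nh\le\tau_0$ and $0<\eps\le1$. Let the Fourier truncation and the window length be arbitrary. If $|\bar u_i|\le R$ and $\delta\le\delta_1\eps^{3/2}$, then weak-constraint 4DVar has a unique global minimizer, which is given exactly by~\eqref{eq:sdp}. Under~\eqref{eq:param}, the iteration~\eqref{eq:admm} converges to it from every initial point, at a linear rate independent of the truncation and the window length.
\end{theorem}
\begin{proof}
We check case (ii) of Proposition~\ref{prop:verify} with $K=(-\Delta)^{-1}$. Here $0\preceq K\preceq I$, $|v|_K=|\mathbf v|$ and $|\nabla\mathbf v|=|v|$. Conservation of enstrophy and of energy give $I\in\cW$ and $K\in\cW$. We use the inequalities of Agmon and Ladyzhenskaya~\cite{Tem} and interpolation, with absolute constants $c$:
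\[
|\mathbf v|_\infty\le c|v|^{1/2}\norm v^{1/2},\qquad|\mathbf v|_{L^4}^2\le c|v|_K|v|,\qquad|v|^2\le|v|_K\norm v .
\]
The first gives $|B(u,v)|\le c\norm u\norm v$. By~\eqref{eq:polar} and Young's inequality,
\[
\inner{\bar A_iv,v}=\nu\norm v^2-\inner{\bar u_i,B(v,v)}\ge\nu\norm v^2-cR|v|_K^{1/4}\norm v^{7/4}\ge\frac\nu2\norm v^2-\Lambda|v|_K^2 .
\]
Next, $\inner{K\bar u_i,B(v,v)}=\int\bar{\mathbf u}_i\cdot(\mathbf v\cdot\nabla)\mathbf v=-\int\mathbf v\cdot(\mathbf v\cdot\nabla)\bar{\mathbf u}_i$. Hence
\[
\inner{K\bar A_iv,v}\ge\nu|v|^2-R|\mathbf v|_{L^4}^2\ge-\Lambda|v|_K^2 .
\]
In both estimates $\Lambda$ depends only on $\nu$ and $R$. Finally $|O|\le1$, and $|\mathbf v|^2\le|Ov|^2+\ell^2|\nabla\mathbf v|^2$ by Parseval's identity or Poincar\'e's inequality. Proposition~\ref{prop:verify} gives $M=M(\nu,R,\tau_0)$, and Theorems~\ref{thm:exact} and~\ref{thm:admm} apply.
\end{proof}

The bound $|\bar u_i|\le R$ is no restriction on exact solutions of the scheme. If $\bar w=0$, testing the scheme with $\bar u_i$ gives $(1+h\nu)|\bar u_i|\le|\bar u_{i-1}|+h|g|$, so one may take $R=\max\{|\bar u_0|,|g|/\nu\}$. Theorem~\ref{thm:nse} thus holds at every Reynolds number.

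\section{Conclusion}\label{sec:con}
Adding the energy balance to the cost closes the duality gap of 4DVar for synchronizing observations and small noise. The global minimizer is then given by a semidefinite program, and the proximal ADMM reaches it from any initial point at a linear rate. For weak-constraint 4DVar these statements are uniform in the window length and the mesh. For strong-constraint 4DVar, uniformity fails in the worst case unless $\mathrm P=\mathrm{NP}$.

The results have limits. Exactness needs small errors, including a small background error. The constants are not optimized, and we do not claim that they cover the noise level of the experiments in~\cite{LY}. For larger noise we prove only the accuracy bound of Theorem~\ref{thm:admm}(a). It remains open to find the actual noise level at which the duality gap appears, to treat higher-order time integrators, and to obtain mesh-independent exactness for three-dimensional flow.

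\end{document}
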